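\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{note}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Dp}{\mathcal{D}}
\newcommand{\Lp}{\mathcal{L}}
\newcommand{\Tp}{\mathcal{T}}
\newcommand{\Cp}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Limit Directions of Alternating Least Squares Optimisation for Rank-One Tensor Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

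\begin{abstract}
The alternating least squares (ALS) method for rank-one approximation always converges, but it may do so sublinearly. We ask from which directions the iterates then approach their limit. For an analytic gradient flow there is exactly one such direction. For ALS, we give an explicit $3\times3\times3$ tensor for which the iterates follow a logarithmic spiral, with an orientation set by the order of the micro steps. More generally, every trigonometric polynomial flow on a torus occurs, in logarithmic time, as the motion of the direction of the error. This happens for an open set of initial guesses and a tensor of order three with a unique best rank-one approximation. We deduce that the sets of limit directions of sublinearly convergent ALS sequences are, up to homeomorphism, exactly the finite-dimensional continua. On the same tensors, a symmetric sweep leaves only one limit direction.
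\end{abstract}

\noindent{\bf Keywords}: rank-one approximation, alternating least squares, higher-order power method, sublinear convergence, gradient conjecture.

\noindent{\bf MSC}: 15A69, 37C10, 65K05, 90C26.

\section{Introduction}

Let $b\in\bigotimes_{\mu=1}^d\R^{n_\mu}$. We want to minimise the Euclidean distance $\|b-v\|$ over the rank-one tensors $v=p_1\otimes\dots\otimes p_d$. The $\mu$-th \emph{micro step} of the ALS method minimises over $p_\mu$ alone:
\begin{equation}\label{eq:als}
p_\mu\leftarrow\frac{(p_1\otimes\dots\otimes p_{\mu-1}\otimes\Id\otimes p_{\mu+1}\otimes\dots\otimes p_d)^Tb}{\prod_{\nu\ne\mu}\|p_\nu\|^2}.
\end{equation}
A \emph{sweep} is a fixed list of micro steps, and $v_k$ is the tensor obtained after $k$ sweeps. Unless stated otherwise, the sweep is the cyclic one $(1,\dots,d)$. We assume that the first micro step does not return zero.

Espig and Khachatryan \cite{EK} showed by examples that $(v_k)$ can converge superlinearly, linearly or sublinearly. They also observed that the order of the micro steps can change the limit. Uschmajew \cite{U} proved that $(v_k)$ always converges to a critical point $v^*\neq0$. Hu and Li \cite{HL} gave an explicit sublinear bound for the error and proved R-linear convergence for almost every $b$. These results describe the size of the error $v_k-v^*$. We study its direction.

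\begin{note}[$\Dp(v_k)$]
We say that $(v_k)$ converges \emph{sublinearly} if it converges, but not R-linearly. In this case $\Dp(v_k)$ denotes the set of accumulation points of $(v_k-v^*)/\|v_k-v^*\|$. A \emph{continuum} is a non-empty compact connected metric space. The first unit vector is denoted by $e$. We write $x\asymp y$ if $x/y$ lies between two positive constants.
\end{note}

In the linear regime the error may rotate simply because a Gauss--Seidel matrix has non-real eigenvalues. The sublinear regime is different. There the steps are small compared with the error, and one expects the iteration to behave like a gradient flow. For an analytic function, a convergent gradient trajectory has a single limit direction. This is Thom's gradient conjecture, proved by Kurdyka, Mostowski and Parusi\'nski \cite{KMP}. Choi and Hung \cite{CH} showed further that, unless the convergence is exponential, the error multiplied by a suitable power of time tends to a non-zero vector. Gradient descent near non-degenerate critical points is treated in \cite{BBMS}. Oscillating gradient curves are known for non-analytic functions \cite{BP,DHL} and for singular metrics \cite{G}. The slow motion of block coordinate descent along a valley is analysed in \cite{MYB}. We know of no earlier study of $\Dp(v_k)$.

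The expectation is wrong. To see this, it suffices to give the parameter in the sublinear example of \cite{EK} an imaginary part.

\begin{example}
Identify $\R^3$ with $\R\times\C$ and write $p_\mu=(t_\mu,y_\mu)$. Let $\lambda=\frac12+i\tau$ with $|\tau|<\sqrt3/2$, and define a real $3\times3\times3$ tensor by
\[
\ip{b_\lambda}{p_1\otimes p_2\otimes p_3}=t_1t_2t_3+\re\big[\lambda\,(t_1\bar y_2y_3+t_2\bar y_3y_1+t_3\bar y_1y_2)\big].
\]
For real $y_\mu$ this is the tensor $b_{1/2}$ of \cite{EK}. Regard $u\in\C$ as the vector $(0,u)$ and put
\begin{equation}\label{eq:E}
Eu:=u\otimes e\otimes e+e\otimes u\otimes e+e\otimes e\otimes u .
\end{equation}

\begin{proposition}\label{prop:spiral}
The unique best rank-one approximation of $b_\lambda$ is $v^*=e\otimes e\otimes e$. A non-empty open set of initial guesses leads to sublinear convergence to $v^*$. Every such sequence satisfies, for some $\vartheta\in\R$,
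\[
v_k=v^*+\frac{\sqrt2\,|1+\lambda|}{3\sqrt k}\,E\exp\Big(i\vartheta+\frac{i\tau}3\log k\Big)+O(1/k).
\]
For the sweep $(1,3,2)$ the same holds with $-\tau$ in place of $\tau$.
\end{proposition}

\begin{proof}
We apply Lemmas \ref{lem:best}, \ref{lem:normal} and \ref{lem:slow} below, with $Q=0$ and with $\Lambda$ the multiplication by $\lambda$. They give the first two assertions, the expansion $v_k=v^*+Eu_k+O(1/k)$, and
\[
u_{k+1}=u_k\big(1-\kappa|u_k|^2+O(|u_k|^4)\big),\qquad \kappa=\frac3{2(1+\lambda)},\qquad |u_k|\asymp k^{-1/2}.
\]
Thus $|u_{k+1}|^{-2}-|u_k|^{-2}=2\re\kappa+O(1/k)$, and so
\[
|u_k|^{-2}=\frac{9k}{2|1+\lambda|^2}+O(\log k).
\]
Therefore $\arg(u_{k+1}/u_k)=\tau/(3k)+O(k^{-2}\log k)$, and summation gives the formula. Exchanging the modes $2$ and $3$ replaces $\lambda$ by $\bar\lambda$.
\end{proof}

For $\tau\neq0$ the set $\Dp(v_k)$ is therefore a circle.
\end{example}

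The spiral arises because a cyclic sweep multiplies the gradient by a non-symmetric matrix, and the skew part survives in the directions of slow convergence. We show that this mechanism can produce any behaviour that topology allows.
\begin{itemize}
\item Every trigonometric polynomial flow on a torus describes the rescaled error $\sqrt k\,(v_k-v^*)$ for some tensor of order three and an open set of initial guesses (Theorem \ref{thm:flow}).
\item Up to homeomorphism, the sets $\Dp(v_k)$ are exactly the finite-dimensional continua (Theorem \ref{thm:class}).
\item For the same tensors, the sweep $(1,2,3,2)$ makes $\sqrt k\,(v_k-v^*)$ converge (Theorem \ref{thm:sym}).
\end{itemize}
Order three is minimal, since for $d=2$ the method is the power iteration and converges R-linearly.

Some of the tools are borrowed. Embedding arbitrary flows by means of a metric and a $1$-form is in the spirit of Tao's work on potential wells \cite{T}. That work uses Nash's embedding theorem and a smooth potential. Here the potential must be a quartic form, so we need an algebraic construction. The comparison of a recursion with a flow in logarithmic time follows Bena\"im and Hirsch \cite{BH}. The step from flows to arbitrary continua uses the universal differential equation of Bournez and Pouly \cite{BoPo}.

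\section{The Alternating Least Squares Algorithm}

In this section we introduce a family of tensors of order three and compute the effect of one sweep near the minimiser.

\begin{note}[$b(\Lambda,Q)$, $R$, $\varphi$]
Let $\Lambda\in\R^{n\times n}$ satisfy
\begin{equation}\label{eq:Lambda}
\Lambda+\Lambda^T=\Id,\qquad\|\Lambda\|<1
\end{equation}
in the spectral norm, and put $G:=\Lambda\Lambda^T=\Lambda^T\Lambda=\Lambda-\Lambda^2$. Let $Q:\R^n\times\R^n\to\R^\ell$ be bilinear. Write $p_1=(t_1,y_1,w)\in\R\times\R^n\times\R^\ell$ and $p_\mu=(t_\mu,y_\mu)\in\R\times\R^n$ for $\mu=2,3$. The tensor $b=b(\Lambda,Q)$ is defined by
\[
\ip b{p_1\otimes p_2\otimes p_3}=t_1t_2t_3+t_1\ip{y_2}{\Lambda y_3}+t_2\ip{y_3}{\Lambda y_1}+t_3\ip{y_1}{\Lambda y_2}+\ip w{Q(y_2,y_3)}.
\]
Further, let
\[
R(y,y'):=\|y\|^2\|y'\|^2-\ip y{\Lambda y'}^2-\|Q(y,y')\|^2,\qquad\varphi(u):=\tfrac12R(u,u).
\]
We call $b(\Lambda,Q)$ \emph{admissible} if $R(y,y')>0$ for all $y,y'\ne0$. This holds in particular for $Q=0$. The map $E$ is defined on $\R^n$ by (\ref{eq:E}), so that $\|Eu\|=\sqrt3\,\|u\|$.
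\end{note}

\begin{lemma}\label{lem:best}
An admissible tensor has the unique best rank-one approximation $v^*=e\otimes e\otimes e$.
\end{lemma}

\begin{proof}
Best approximations correspond to maximisers of $\ip b{p_1\otimes p_2\otimes p_3}$ over unit vectors. Put $a=t_3y_2$ and $a'=t_2y_3$. The contraction of $b$ with $p_2$ and $p_3$ is
\[
x=\big(t_2t_3+\ip{y_2}{\Lambda y_3},\ \Lambda a+\Lambda^Ta',\ Q(y_2,y_3)\big).
\]
Since $\Lambda+(\Lambda^T)^2=\Id-G$, expanding the squares gives
\[
\|p_2\|^2\|p_3\|^2-\|x\|^2=\ip{a-a'}{(\Id-G)(a-a')}+R(y_2,y_3)\ge0 .
\]
Suppose that equality holds for unit vectors $p_2,p_3$. Then $a=a'$, and one of $y_2,y_3$ vanishes, say $y_2$. Hence $t_2\neq0$ and $t_2y_3=0$, so $y_3=0$ and $x=\pm e$.
\end{proof}

\begin{lemma}\label{lem:real}
Let $\Lambda$ satisfy (\ref{eq:Lambda}), and let $\tilde\varphi$ be a positive definite quartic form on $\R^n$. There are $\delta>0$ and $Q$ such that $b(\Lambda,Q)$ is admissible and $\varphi=\delta\tilde\varphi$.
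\end{lemma}

\begin{proof}
Denote the symmetric $4$-linear form of $\tilde\varphi$ by the same letter. By compactness,
\[
R_0(y,y'):=\tilde\varphi(y,y,y',y')+C\big(\|y\|^2\|y'\|^2-\ip y{y'}^2\big)
\]
is positive for all $y,y'\ne0$ if $C$ is large. We have $R_0(y,y')=S_0(y\otimes y')$ for some quadratic form $S_0$ on $\R^n\otimes\R^n$. Lagrange's identity gives
\[
\|y\|^2\|y'\|^2-\ip y{\Lambda y'}^2=\sum_{i<j}\big(y_i(\Lambda y')_j-y_j(\Lambda y')_i\big)^2+\|y\|^2\ip{y'}{(\Id-G)y'}.
\]
The right-hand side equals $S_1(y\otimes y')$ for a positive definite quadratic form $S_1$. For small $\delta$, the form $S_1-2\delta S_0$ is a sum of $n^2$ squares of linear forms. Taking these as the components of $Q$, we obtain $R=2\delta R_0$.
\end{proof}

The line spanned by the result of (\ref{eq:als}) depends only on the lines spanned by the other factors. Near $v^*$ we may therefore normalise $t_1=t_2=t_3=1$. A sweep that begins with mode $1$ discards $p_1$, so it acts as a map $Y\mapsto Y^+$ on $Y=(y_2,y_3)$.

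\begin{lemma}\label{lem:normal}
Let $b=b(\Lambda,Q)$ and $z:=y_3-y_2$. Define $B$, $A$ and $u$ by the table
\[
\begin{array}{c|c|c|c}
\text{sweep}&B&A&Bu\\\hline
(1,2,3)&\Id+\Lambda&-\Lambda^3&\Lambda y_2+y_3\\
(1,2,3,2)&\Id+G&G^2&\Lambda y_2+(\Id-\Lambda^2)y_3
\end{array}
\]
Then $(u,z)$ are linear coordinates for $Y$. The sweep is analytic near $Y=0$, and
\[
u^+=u-B^{-1}\nabla\varphi(u)+O(\|Y\|^2\|z\|+\|Y\|^5),\qquad z^+=Az+O(\|Y\|^3).
\]
\end{lemma}

\begin{proof}
In both cases $z=0$ implies $u=y_2=y_3$, which gives the first claim. The three micro steps are
\begin{gather*}
(y_1,w)\leftarrow\frac{(\Lambda y_2+\Lambda^Ty_3,\ Q(y_2,y_3))}{1+\ip{y_2}{\Lambda y_3}},\\
y_2\leftarrow\frac{\Lambda y_3+\Lambda^Ty_1+Q(\cdot,y_3)^Tw}{1+\ip{y_3}{\Lambda y_1}},\qquad
y_3\leftarrow\frac{\Lambda y_1+\Lambda^Ty_2+Q(y_2,\cdot)^Tw}{1+\ip{y_1}{\Lambda y_2}}.
\end{gather*}
With indices modulo $3$, they read $y_\mu\leftarrow\Lambda y_{\mu+1}+\Lambda^Ty_{\mu+2}+c_\mu$. Here $c_\mu=O(\|Y\|^3)$ is an odd analytic function of the state $Y$ at the start of the sweep.

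If $z=0$, all intermediate $y_\nu$ equal $u+O(\|u\|^3)$, and $w=Q(u,u)+O(\|u\|^4)$. Also $\ip u{\Lambda u}=\frac12\|u\|^2$. Hence, up to the error $O(\|Y\|^2\|z\|+\|Y\|^5)$,
\[
c_1=-\tfrac12\|u\|^2u,\qquad c_2=c_1+Q(\cdot,u)^TQ(u,u),\qquad c_3=c_1+Q(u,\cdot)^TQ(u,u).
\]
The sum of these three terms is $-\nabla\varphi(u)$, because $\varphi(u)=\frac38\|u\|^4-\frac12\|Q(u,u)\|^2$.

Mark the results of the steps $1,2,3$ by a prime. By (\ref{eq:Lambda}),
\[
\Lambda y_3+y_1'=\Lambda y_2+y_3+c_1,\quad \Lambda y_1'+y_2'=\Lambda y_3+y_1'+c_2,\quad\Lambda y_2'+y_3'=\Lambda y_1'+y_2'+c_3 .
\]
Thus $\Lambda y_2'+y_3'=\Lambda y_2+y_3+c_1+c_2+c_3$. To first order,
\[
y_1'=y_3-\Lambda z,\qquad y_2'=y_3-Gz,\qquad y_3'=y_2'-\Lambda^3z.
\]
This proves the lemma for the cyclic sweep.

A fourth micro step in mode $2$ gives $y_2''=y_2'+\Lambda(y_3'-y_3)+\tilde c_2-c_2$, where $\tilde c_2$ has the same expansion as $c_2$. Hence
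\[
\Lambda y_2''+(\Id-\Lambda^2)y_3'=\Lambda y_2+(\Id-\Lambda^2)y_3+c_1+c_2+c_3+\Lambda(\tilde c_2-c_2).
\]
To first order, $y_3'-y_2''=-\Lambda^3z+\Lambda(G+\Lambda^3)z=G^2z$.
\end{proof}

\section{Convergence Analysis}

We first find the restriction that $\Dp(v_k)$ obeys for every tensor. The next lemma is a standard invariant cone argument.

\begin{lemma}\label{lem:cone}
Let $\Psi$ be smooth near its fixed point $0$, and let $J=\Psi'(0)$. Assume that $J$ has no eigenvalue of modulus one except possibly a semisimple eigenvalue $1$. If $Y_{k+1}=\Psi(Y_k)$ converges sublinearly to $0$, then
\[
\dist(Y_k,\ker(J-\Id))=o(\|Y_k\|),\qquad\|Y_{k+1}-Y_k\|=o(\|Y_k\|).
\]
\end{lemma}

\begin{proof}
Let $c_k$, $s_k$, $x_k$ be adapted norms of the fixed, stable and unstable components of $Y_k$, and let $r_k>0$ be their sum. For some $\rho\in(0,1)$,
\[
c_{k+1}=c_k+o(r_k),\qquad s_{k+1}\le\rho s_k+o(r_k),\qquad x_{k+1}\ge x_k/\rho-o(r_k).
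\]
Fix $\delta>0$. If $x_k\ge\delta(c_k+s_k)$ for one sufficiently large $k$, this inequality persists and $x_k$ grows geometrically, which is impossible. Hence $x_k=o(r_k)$.

If $s_k>\delta c_k$ for all large $k$, then $r_k=O(s_k)$ and $s_{k+1}\le(\rho+o(1))s_k$, so the convergence is R-linear. Thus $s_k\le\delta c_k$ for arbitrarily large $k$, and this inequality also persists. This proves the first assertion, and the second follows from it.
\end{proof}

\begin{proposition}\label{prop:conn}
For every tensor $b$ and every sublinearly convergent ALS sequence, $\Dp(v_k)$ is a continuum.
\end{proposition}

\begin{proof}
By \cite{U}, the limit is a critical point $v^*=\sigma\bigotimes_\mu p^*_\mu$ with $\sigma>0$ and $\|p_\mu^*\|=1$. For $Y=(y_\mu)$ with $y_\mu\perp p_\mu^*$, put $x(Y)=\bigotimes_\mu(p_\mu^*+y_\mu)$. For large $k$, the tensor $v_k$ is the orthogonal projection of $b$ onto a line $\R\,x(Y_k)$. This projection is an analytic function of $Y_k$ with injective derivative at $0$. So $Y_k\to0$ sublinearly.

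Since $v^*$ is critical, $\ip b{x(Y)}=\sigma+\frac12\ip Y{MY}+O(\|Y\|^3)$, where $M$ is symmetric with zero diagonal blocks. A micro step reads $y_\mu\leftarrow\sigma^{-1}(MY)_\mu+O(\|Y\|^2)$. The derivative $J$ of the sweep is therefore the block Gauss--Seidel matrix of $H=\Id-M/\sigma$. The diagonal blocks of $H$ are identities, so
\[
\ip Y{HY}-\ip{JY}{HJY}=\|Y-JY\|^2 .
\]
This extends to complex $Y$ with the Hermitian product, and it shows that every eigenvalue of modulus one equals $1$. If $JY=Y+Y'$ and $JY'=Y'$, then $HY'=0$, and the identity gives $Y'=0$. Hence the eigenvalue $1$ is semisimple.

Lemma \ref{lem:cone} now yields $\|v_{k+1}-v_k\|=o(\|v_k-v^*\|)$. So the distance between consecutive unit vectors $(v_k-v^*)/\|v_k-v^*\|$ tends to zero. The accumulation points of such a sequence form a non-empty compact connected set.
\end{proof}

We return to the admissible tensors and define the vector field
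\begin{equation}\label{eq:V}
V(U):=\tfrac12U-B^{-1}\nabla\varphi(U),\qquad U\in\R^n .
\end{equation}

\begin{lemma}\label{lem:slow}
Let $b$ be admissible, and consider either sweep of Lemma \ref{lem:normal}. There are $C_0,\rho_0>0$ such that the open set $\Omega:=\{\|z\|<C_0\|u\|^3,\ \varphi(u)<\rho_0\}$ has the following properties.
\begin{itemize}
\item[(a)] The sweep maps $\Omega$ into itself, and $u^+=u-B^{-1}\nabla\varphi(u)+O(\|u\|^5)$ on $\Omega$.
\item[(b)] A sequence converges sublinearly to $v^*$ if and only if it enters $\Omega$. In this case $\|u_k\|\asymp k^{-1/2}$ and $v_k=v^*+Eu_k+O(1/k)$.
\item[(c)] If $Y_k\in\Omega$, then $U_k:=\sqrt k\,u_k$ satisfies
\begin{equation}\label{eq:euler}
U_{k+1}=U_k+\tfrac1kV(U_k)+O(k^{-2}),
\end{equation}
uniformly for $U_k$ in a bounded set.
\end{itemize}
\end{lemma}

\begin{proof}
Let $u\neq0$ be small and $\|z\|\le\|u\|$. By Lemma \ref{lem:normal} and $\|A\|<1$, the quotient $\zeta=\|z\|/\|u\|^3$ satisfies $\zeta^+\le\rho\zeta+C$ with constants $\rho<1$ and $C>0$. Take $C_0=2C/(1-\rho)$ and $\rho_0$ small. On $\Omega$, the formula in (a) follows from Lemma \ref{lem:normal}, and it gives
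\[
\varphi(u^+)=\varphi(u)-\ip{\nabla\varphi(u)}{B^{-1}\nabla\varphi(u)}+O(\|u\|^8).
\]
The symmetric part of $B^{-1}$ is positive definite, and $\|\nabla\varphi(u)\|\asymp\|u\|^3$ by Euler's identity. Hence $\varphi(u)-\varphi(u^+)\asymp\|u\|^6$. This proves (a), and also $\varphi(u^+)^{-1/2}-\varphi(u)^{-1/2}\asymp1$. So $\|u_k\|\asymp k^{-1/2}$ for every sequence that enters $\Omega$.

For such a sequence, $y_\mu^k=u_k+O(\|u_k\|^3)$ and $w^k=O(\|u_k\|^2)$. The tensor $v_k$ is the projection of $b$ onto the line spanned by $p_1^k\otimes p_2^k\otimes p_3^k$, which gives the expansion in (b).

Conversely, let $v_k\to v^*$ sublinearly. Since $\|Y_k\|=O(\|v_k-v^*\|)$ and $\|v_k-v^*\|=O(\|Y_{k-1}\|)$, also $Y_k\to0$ sublinearly. Lemma \ref{lem:cone} gives $z_k=o(\|u_k\|)$. Thus $\limsup\zeta_k\le C_0/2$, and the sequence enters $\Omega$.

Part (c) follows from (a) on multiplying by $\sqrt{k+1}$.
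\end{proof}

For the sweep $(1,2,3,2)$ the matrix $B$ is symmetric, so $V$ is a gradient field. The argument of \L ojasiewicz then applies, in its form for perturbed gradient systems (compare \cite{HT}).

\begin{theorem}\label{thm:sym}
Let $b$ be admissible, and use the sweep $(1,2,3,2)$. If $v_k\to v^*$ sublinearly, then $\sqrt k\,(v_k-v^*)$ converges to a non-zero tensor.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:slow}, $\|U_k\|\asymp1$, and it suffices to show that $(U_k)$ converges. We have $V=-B^{-1}\nabla h$ with $h(U)=\varphi(U)-\frac14\ip U{BU}$. Put
\[
g_k=\|\nabla h(U_k)\|+k^{-1/2},\qquad h_k=h(U_k)+C/k .
\]
For large $C$ and $k$, (\ref{eq:euler}) gives $h_k-h_{k+1}\ge c\,g_k^2/k$ with $c>0$. So $h_k$ decreases to a limit $h_\infty$. The \L ojasiewicz gradient inequality for the polynomial $h$ on a compact ball provides $\gamma\in[\frac12,1)$ with $(h_k-h_\infty)^\gamma=O(g_k)$. By concavity,
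\[
(h_k-h_\infty)^{1-\gamma}-(h_{k+1}-h_\infty)^{1-\gamma}\ge c'g_k/k\ge c''\|U_{k+1}-U_k\|
\]
with $c',c''>0$. Hence $\sum_k\|U_{k+1}-U_k\|<\infty$.
\end{proof}

From now on the sweep is $(1,2,3)$, so $B=\Id+\Lambda$. The next proposition is the central step. It places a given flow inside the flow of $V$ as an attractor. We write $\T^m=(\R/2\pi\mathbb Z)^m$, and $X\iota$ for the derivative of a map $\iota$ along a vector field $X$.

\begin{proposition}\label{prop:torus}
Let $X$ be a vector field on $\T^m$ whose components are trigonometric polynomials. For every sufficiently small $\eps>0$ there are an admissible tensor $b(\Lambda,Q)$, an analytic embedding $\iota:\T^m\to\R^n$ and a polynomial $L\geq0$ on $\R^n$ with the following properties.
\begin{itemize}
\item[(a)] The torus $\Tp=\iota(\T^m)$ lies in an affine hyperplane that does not contain $0$.
\item[(b)] $V\circ\iota=\eps X\iota$.
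\item[(c)] $L$ is proper and vanishes exactly on $\Tp$. Near $\Tp$, we have $L\asymp\dist(\cdot,\Tp)^2$ and $\ip{\nabla L}V\le-\frac32L$.
\end{itemize}
\end{proposition}

\begin{proof}
Properties (a)--(c) are preserved if $(\varphi,\iota,L)$ is replaced by $(\delta\varphi,\delta^{-1/2}\iota,L(\delta^{1/2}\,\cdot))$. By Lemma \ref{lem:real}, it therefore suffices to find a matrix $\Lambda$ with (\ref{eq:Lambda}) and any positive definite quartic form $\varphi$ for which (a)--(c) hold. Put $Z=2\eps X$. Then (b) means
\begin{equation}\label{eq:goal}
\nabla\varphi(\iota)=\tfrac12B(\iota-Z\iota).
\end{equation}

\emph{Step 1: two identities on the torus.}
Let $\Lp$ be the Lie derivative along $Z$. Put $g_0=\sum_jd\theta_j^2$, $\xi=g_0(Z,\cdot)$ and $s=g_0(Z,Z)$. Define a symmetric $2$-tensor, a $1$-form and a function by
\[
g=(1-\tfrac12\Lp)(1-\Lp)g_0,\qquad\eta=(1-\Lp)(\xi-\tfrac12ds),\qquad N=-(1-\tfrac12\Lp)s .
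\]
The operator $\Lp$ commutes with $d$ and with the contraction $i_Z$. Together with Cartan's formula this gives
\begin{gather*}
g(Z,\cdot)=(1-\Lp)(\xi-\tfrac12\Lp\xi),\qquad i_Zd\eta=(1-\Lp)(\Lp\xi-ds),\\
\eta(Z)=(1-\Lp)(s-\tfrac12\Lp s).
\end{gather*}
Consequently
\begin{equation}\label{eq:ident}
\eta=g(Z,\cdot)+\tfrac12i_Zd\eta,\qquad N-ZN+\eta(Z)=0 .
\end{equation}

\emph{Step 2: the matrix $\Lambda$ and the embedding.}
For $(\theta,\theta')\in\T^m\times\T^m$ put $\sigma_j=\sin(\theta_j'-\theta_j)$ and
\[
K_1(\theta,\theta')=N(\theta)+\sum_j\eta_j(\theta)\sigma_j-\frac12\sum_{i,j}h_{ij}(\theta)\sigma_i\sigma_j,
\]
where $h_{ij}=g_{ij}-\delta_{ij}-\frac12(\partial_i\eta_j+\partial_j\eta_i)$. This is a trigonometric polynomial with coefficients $O(\eps)$. There is an integer $D\ge1$, independent of $\eps$, that bounds the modulus of all frequencies of $K_1$ and $X$ in every variable.

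Let $I=\{-3D,\dots,3D\}^m$ and $\chi_a(\theta)=\exp(i\ip a\theta)$. Choose $\gamma>0$ with $\gamma\sum_{a\in I}a_ia_j=\delta_{ij}$, and put $c=\gamma|I|$. Define
\[
K(\theta,\theta')=\gamma\sum_{a\in I}\chi_{-a}(\theta)\chi_a(\theta')+K_1(\theta,\theta')=:\sum_{a,a'\in I}K_{aa'}\chi_a(\theta)\chi_{a'}(\theta').
\]
Write $\partial'_j$ for derivatives in $\theta'$. On the diagonal $\theta'=\theta$ we have
\begin{equation}\label{eq:jet}
\begin{gathered}
K=c+N,\qquad\partial_j'K=\eta_j,\qquad\partial_iK=\partial_iN-\eta_i,\\
\partial_i\partial'_jK=g_{ij}+\tfrac12(\partial_i\eta_j-\partial_j\eta_i).
\end{gathered}
\end{equation}

Consider the real vector space $W=\{y\in\C^I:y_{-a}=\bar y_a\}$ and the embedding $\iota=(\chi_a)_{a\in I}$. Its image lies in the hyperplane $y_0=1$, so (a) holds. The real bilinear form $\beta(y,y')=\sum K_{aa'}y_ay'_{a'}$ satisfies $\beta(\iota(\theta),\iota(\theta'))=K(\theta,\theta')$. Hence (\ref{eq:ident}) and (\ref{eq:jet}) give
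\begin{equation}\label{eq:beta}
\beta(\iota-Z\iota,\iota)=c,\qquad\beta(\iota-Z\iota,\partial_j\iota)=0\quad(1\le j\le m).
\end{equation}

As $\eps\to0$, the form $\beta$ tends to the inner product $\gamma\sum_a\bar y_ay'_a$. For small $\eps$ we may thus equip $W$ with the inner product $\ip y{y'}=\frac13(\beta(y,y')+\beta(y',y))$. We identify $W$ isometrically with $\R^n$, where $n=|I|$, and keep the notation $y_a$ for the original coordinates. Define $B$ by $\ip{By}{y'}=\beta(y,y')$. Then $B+B^T=3\,\Id$ and $\|B-\frac32\Id\|=O(\eps)$. So $\Lambda=B-\Id$ satisfies (\ref{eq:Lambda}).

\emph{Step 3: a quartic form with the gradient (\ref{eq:goal}).}
Consider the real linear form
\[
\alpha_\theta(y):=\beta(\iota-Z\iota,y)-c\,y_0=\sum_{a'\in I}\alpha_{a'}(\theta)\chi_{-a'}(\theta)\,y_{a'},
\]
where
\[
\alpha_{a'}=\sum_aK_{aa'}(1-i\ip aZ)\chi_{a+a'}-c\,\delta_{a',0}.
\]
If $K_{aa'}\ne0$, then $\|a+a'\|_\infty\le2D$. So all frequencies of $\alpha_{a'}$ lie in $I$, and we can write $(\alpha_{a'})_{a'\in I}=\sum_{l\in I}\chi_l\,x^{(l)}$ with constant vectors $x^{(l)}\in\C^I$. By (\ref{eq:beta}), each $x^{(l)}$ belongs to
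\[
\mathcal N=\Big\{x\in\C^I:\ \sum_ax_a=0,\ \sum_ax_a\,a=0\Big\}.
\]

Call $(a,a')$ a \emph{pair} if $a,a',a+a'\in I$. A function $f$ on the box $I$ satisfies $f(a)+f(a')=f(a+a')+f(0)$ for all pairs if and only if it is affine. By duality, $\mathcal N$ is spanned by the vectors $\mathbf 1_a+\mathbf 1_{a'}-\mathbf 1_{a+a'}-\mathbf 1_0$, where $\mathbf 1_a$ denotes a standard basis vector. For a pair, let
\[
q_{aa'}(y)=y_ay_{a'}-y_0y_{a+a'}.
\]
For $l\in I$, the quartic $y_l\,y_{-a-a'}\,q_{aa'}(y)$ vanishes on $\Tp$. Its differential at $\iota(\theta)$ is
\[
y\mapsto\chi_l\,\big(\chi_{-a}y_a+\chi_{-a'}y_{a'}-\chi_{-a-a'}y_{a+a'}-y_0\big).
\]
Hence a complex linear combination $P$ of these quartics has the differential $\alpha_\theta$ at $\iota(\theta)$, for every $\theta$. The real quartic form $\varphi_0=\frac c8y_0^4+\frac12\re P$ then satisfies (\ref{eq:goal}).

\emph{Step 4: positivity and attraction.}
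Let $\psi=\sum|q_{aa'}|^2$, summed over all pairs. If $\psi(y)=0$, then $|y_a|=|y_0|$ for all $a$. If moreover $y\neq0$, then $a\mapsto y_a/y_0$ is a character. So the zero set of $\psi$ is the cone $\Cp=\R\,\Tp$.

The kernel of the Hessian of $\psi$ at $\iota(\theta)$ consists of those $y\in W$ for which $a\mapsto\chi_{-a}y_a$ is affine. This is the span of $\iota,\partial_1\iota,\dots,\partial_m\iota$, which is the tangent space of $\Cp$. Therefore, near $\Tp$,
\[
\psi\asymp\dist(\cdot,\Cp)^2\asymp\|\nabla\psi\|^2 .
\]

Put $\varphi=\varphi_0+M\psi$ with $M>0$. This form still satisfies (\ref{eq:goal}), so (b) holds. It is positive definite for large $M$, because $\varphi_0>0$ on $\Cp\setminus\{0\}$.

We have $V=V_0-MB^{-1}\nabla\psi$, where $V_0$ does not depend on $M$ and
\[
V_0(r\iota)=\tfrac12(r-r^3)\iota+\tfrac12r^3Z\iota .
\]
So $V_0$ is tangent to $\Cp$. Near $\Tp$, the function $\ip{\nabla\psi}{V_0}$ thus vanishes on $\Cp$ together with its gradient, and it is $O(\psi)$. On the other hand $\ip{\nabla\psi}{B^{-1}\nabla\psi}\asymp\psi$. We can therefore fix $M$ so large that $\ip{\nabla\psi}V\le-3\psi$ near $\Tp$.

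The $y_0$-component of $V$ is $\frac12y_0(1-y_0^2)+O(\sqrt\psi)$. Hence, near $\Tp$ and for some $C>0$, the derivative of $(y_0-1)^2$ along $V$ is
\[
-y_0(1+y_0)(y_0-1)^2+O(|y_0-1|\sqrt\psi)\le-\tfrac32(y_0-1)^2+C\psi .
\]
So $L=(y_0-1)^2+C\psi$ satisfies $\ip{\nabla L}V\le-\frac32L$ near $\Tp$. It is proper because $\psi\ge(|y_a|^2-y_0^2)^2$ for all $a$. Finally, $L\asymp\dist(\cdot,\Tp)^2$ near $\Tp$, because the hyperplane $y_0=1$ meets $\Cp$ transversally in $\Tp$.
\end{proof}

\begin{theorem}\label{thm:flow}
Let $X$ be a trigonometric polynomial vector field on $\T^m$ with flow $\Phi^t$, and let $\eps>0$ be sufficiently small. There exist
\begin{itemize}
\item an admissible tensor $b$, with unique best rank-one approximation $v^*$,
\item an analytic embedding $\mathcal E$ of $\T^m$ into the tensor space, such that $\mathcal E/\|\mathcal E\|$ is also an embedding,
\item an open set $\mathcal O$ of initial guesses, which come arbitrarily close to $v^*$,
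\end{itemize}
with the following property. For every initial guess in $\mathcal O$ there is $\vartheta\in\T^m$ such that
\begin{equation}\label{eq:main}
v_k=v^*+\frac1{\sqrt k}\,\mathcal E\big(\Phi^{\eps\log k}(\vartheta)\big)+O(1/k).
\end{equation}
Every $\vartheta\in\T^m$ occurs. The set $\Dp(v_k)$ is the image under $\mathcal E/\|\mathcal E\|$ of the $\omega$-limit set of $\vartheta$.
\end{theorem}

\begin{proof}
Take $b$, $\iota$ and $L$ from Proposition \ref{prop:torus}, with $\eps\operatorname{Lip}(X)\le\frac14$. Put $\mathcal E=E\iota$. By part (a) of that proposition, $\mathcal E/\|\mathcal E\|$ is an embedding. We number the initial guess by a large index $k_0$. This shift changes the right-hand side of (\ref{eq:main}) only by $O(k^{-3/2})$.

\emph{The iterates stay near the torus.} If $Y_k\in\Omega$ and $U_k$ lies in a fixed small neighbourhood of $\Tp$, then (\ref{eq:euler}) gives
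\[
L(U_{k+1})\le\Big(1-\frac3{2k}\Big)L(U_k)+\frac C{k^2}
\]
with a constant $C>0$. For large $k$, the inequality $L(U_k)<2C/k$ therefore implies $L(U_{k+1})<2C/(k+1)$. Let $\mathcal O$ be the union, over all large $k_0$, of the open sets
\[
\{Y\in\Omega:\ L(\sqrt{k_0}\,u)<2C/k_0\}.
\]
Each of them contains the points $(u,z)=(k_0^{-1/2}\iota(\theta),0)$ for all $\theta$. For an initial guess in one of these sets, $\dist(U_k,\Tp)=O(k^{-1/2})$ for $k\geq k_0$. The constant is independent of $k_0$ and of the initial guess.

\emph{The iterates follow an orbit.} Let $\theta_k$ be the parameter of the point of $\Tp$ nearest to $U_k$, and put $\Phi_k=\Phi^{\eps\log k}$. By (\ref{eq:euler}) and Proposition \ref{prop:torus}(b), we have $\theta_{j+1}=\theta_j+\eps X(\theta_j)/j+O(j^{-3/2})$. Hence
\[
\dist(\theta_{j+1},\Phi_{j+1}\Phi_j^{-1}\theta_j)=O(j^{-3/2}).
\]
Set $\vartheta_j=\Phi_j^{-1}\theta_j$. By Gronwall's inequality,
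\[
\dist(\Phi_k\vartheta_{j+1},\Phi_k\vartheta_j)=O\big((j/k)^{1/4}j^{-3/2}\big)\qquad(1\le k\le j,\ j\geq k_0).
\]
The case $k=1$ shows that $\vartheta_j$ converges to some $\vartheta$, uniformly in the initial guess, and that $\dist(\vartheta,\vartheta_{k_0})=O(k_0^{-1/4})$. Summation over $j\ge k$ gives $\dist(\theta_k,\Phi_k\vartheta)=O(k^{-1/2})$. So $U_k=\iota(\Phi_k\vartheta)+O(k^{-1/2})$, and Lemma \ref{lem:slow}(b) yields (\ref{eq:main}). The description of $\Dp(v_k)$ follows, since $\log(k+1)-\log k\to0$.

\emph{Every orbit occurs.} Start from $(k_0^{-1/2}\iota(\theta),0)$. The map $\theta\mapsto\vartheta$ is a uniform limit of continuous maps, and it lies within $O(k_0^{-1/4})$ of $\Phi_{k_0}^{-1}$. For large $k_0$ it is therefore homotopic to the identity of $\T^m$. It has degree one, so it is surjective.
\end{proof}

For the converse of Proposition \ref{prop:conn} we use the following result.

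\begin{theorem}[{\cite[Theorem 1.3]{BoPo}}]\label{thm:BP}
There is a fixed polynomial system $y'=p(y)$ with the following property. For all continuous functions $f:\R\to\R$ and $\epsilon:\R\to(0,\infty)$, it has a solution on $\R$ whose first component satisfies $|y_1(t)-f(t)|\le\epsilon(t)$ for all $t$.
\end{theorem}

\begin{theorem}\label{thm:class}
Let $d\ge3$. A topological space is homeomorphic to $\Dp(v_k)$ for some sublinearly convergent ALS sequence of order $d$ if and only if it is a finite-dimensional continuum. Moreover, for each $r$ there is a single tensor, with a unique best rank-one approximation $v^*$, for which every continuum in $\R^r$ is obtained from a sequence converging to $v^*$.
\end{theorem}

\begin{proof}
Necessity is Proposition \ref{prop:conn}. By the Menger--N\"obeling theorem, every finite-dimensional continuum embeds in some $\R^r$. So it remains to prove the last statement. We may assume $d=3$, since $b$ and the initial guess can be multiplied by further factors $e$. By Theorem \ref{thm:flow}, it suffices to find one trigonometric polynomial field $X$ for which every continuum $\mathcal K\subset\R^r$ is homeomorphic to an $\omega$-limit set.

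Fix a point of $\mathcal K$. For each $j$ there is a finite chain in $\mathcal K$ that starts and ends at this point, is $1/j$-dense, and has steps of length at most $1/j$. Joining all these points by segments gives a continuous curve whose accumulation set for $t\to\infty$ is $\mathcal K$.

Apply Theorem \ref{thm:BP} to each component of this curve with $\epsilon(t)=\exp(-t)$, and append the equation $t'=1$. We obtain a polynomial system that depends only on $r$, and a solution $y$ with $\|y(t)\|\to\infty$. Certain $r$ components $x(t)$ of this solution have the accumulation set $\mathcal K$.

Put $\sigma=1/(1+\|y\|^2)$ and $\xi=(x,\sigma y,\sigma)$. This curve is bounded for $t\geq0$ and has the accumulation set $\mathcal K\times\{0\}$. Since $y=(\sigma y)/\sigma$, it solves an equation $\xi'=\sigma^{-D}P(\xi)$, where the integer $D\geq0$ and the polynomial map $P$ depend only on $r$.

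Finally let $\theta_j=2\arctan\xi_j$. Then $\xi_j=\sin\theta_j/(1+\cos\theta_j)$ and $\theta_j'=(1+\cos\theta_j)\xi_j'$. Thus
\[
\varrho\,\theta'=X(\theta),\qquad\varrho:=\sigma^D\prod_j(1+\cos\theta_j)^{\deg P},
\]
with a trigonometric polynomial field $X$ that depends only on $r$. Along the curve, $\varrho$ is positive and bounded. So the new time $\int_0^t\varrho^{-1}$ runs through $[0,\infty)$, and $\theta$ is a reparametrised forward orbit of $X$. Its $\omega$-limit set is the homeomorphic image of $\mathcal K\times\{0\}$ under $2\arctan$.
\end{proof}

\begin{remark}
By \cite{HL}, tensors that admit sublinear convergence form a null set, so all our tensors are non-generic. Their dimensions in Theorem \ref{thm:class} are very large, and we have not tried to reduce them. For a prescribed continuum, that theorem provides an initial guess, but not an open set of them.
\end{remark}

\section{Examples}

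The following examples are consequences of Theorem \ref{thm:flow}. No numerical computation is involved. In each case, Theorem \ref{thm:sym} shows that the behaviour disappears under the sweep $(1,2,3,2)$.

\subsection{Example 1}
Let $X$ be constant, with rationally independent components. Then every orbit is dense in $\T^m$. So for all initial guesses in an open set, $\Dp(v_k)$ is an $m$-dimensional torus. Thus the set of limit directions can have arbitrarily large dimension, stably under perturbations of the initial guess.

\subsection{Example 2}
Let $m=1$ and $X=(2+\cos\theta)\,\partial_\theta$. By (\ref{eq:jet}), $\|\mathcal E\|^2$ is a positive multiple of $c+N$, where $N=-s+\frac12Zs$ and $s=4\eps^2(2+\cos\theta)^2$. At the maximum and at the minimum of $s$ we have $N=-s$, so $N$ is not constant. Hence, for an open set of initial guesses, $\sqrt k\,\|v_k-v^*\|$ is asymptotic to a non-constant periodic function of $\log k$. The error has exact order $k^{-1/2}$ but no asymptotic constant. For analytic gradient flows this is excluded by \cite{CH}.

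\subsection{Example 3}
The substitution $\theta_j=2\arctan\xi_j$ transfers every polynomial vector field on $\R^m$ to $\T^m$, up to a change of time. So there is a tensor of order three for which the direction of the error follows any chosen orbit on the Lorenz attractor. By Theorem \ref{thm:class} with $r=2$, there is also a single tensor for which $\Dp(v_k)$ is a disc, a Sierpi\'nski carpet or a pseudo-arc, depending on the initial guess. All these sequences converge to the unique best rank-one approximation, with an error of exact order $k^{-1/2}$.

\end{document}
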